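# Sharp Block-Size and Step-Size Conditions for Exponential Adaptive Smoothing in Optimization of the Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when EASIeST, the randomized block Bregman proximal point method of Asness, Keith, Lazarov, Malandii, and Uryasev, converges on every convex conditional value-at-risk (CVaR) problem. Consider $n$ scenarios, a compact decision set in $\mathbb R^d$, and nondecreasing step sizes $\gamma_k$. Suppose that the blocks have size $m\le n-2$ and that their probabilities are bounded away from zero. The dual values converge almost surely to the optimum on every instance if and only if $m\ge d+2$ and $\sum_k\exp(-C\sum_{j<k}\gamma_j/\gamma_k)=\infty$ for every $C>0$. Thus geometric steps succeed, whereas constant and polynomial steps can fail. We also find the optimal worst-case linear rate and show that sampling from the dual iterate can fail even with geometric steps. Finally, we give an anchored variant whose values and iterates converge for all nonsummable steps and all positive sampling distributions.

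## 1. Introduction and motivation

Minimizing CVaR over finitely many scenarios is dual to a convex problem over probability vectors with bounded entries. EASIeST [1] solves this dual problem by entropic proximal steps, each of which changes the weights of a random block of scenarios. When the block contains every scenario, convergence is classical [4].

Smaller blocks raise two difficulties. First, the dual objective is neither smooth nor separable, so a nonoptimal point may be optimal on every block. Second, some blocks can push the weight of a relevant scenario toward zero faster than other blocks restore it. This paper gives the exact conditions under which each difficulty disappears.

### 1.1. Related work on block proximal methods for CVaR optimization

Asness et al. [1, Theorems 3.2 and 3.3] state that the full-block rate and almost sure convergence of the iterates hold for all blocks of size at least two, all positive sampling distributions, and all nonsummable steps. Their proof tests the optimality condition of a block subproblem at a global solution, which need not be feasible for that subproblem. Section 5 shows that both statements fail in this generality.

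A revised version [2] treats full and random blocks separately. For a nondifferentiable dual objective, it requires blocks of size at least $\min\{n,2(d+1)\}$ and a uniform coverage condition. It notes that sampling from the dual iterate, as in its experiments, need not satisfy this condition. Our comparison with [2] concerns these requirements, which appear in its Section 3.1. We make no claim about the further hypotheses or rates in its Theorems 4–6.

Our upper bounds use conformal decomposition, due to Rockafellar [14]. Tseng and Yun [15] and Necoara and Patrascu [13] applied it to smooth-plus-separable objectives under linear constraints, and List and Simon [11] used related small working sets. Closest to our decomposition, Xie, Wang, and Zhang [16] proved linear convergence of random block minimization for linear programs. We extend this approach to the dual function of arbitrary convex losses.

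Chen, Li, and So [5] showed that Bregman methods can remain near a nonstationary boundary point for any prescribed finite time. In our examples the trapping is permanent. They are similar in spirit to Mascarenhas's counterexample for affine scaling [12].

### 1.2. Background

Let $d\ge1$, $n\ge d+2$, and $[n]=\{1,\dots,n\}$. Let $\mathcal X\subset\mathbb R^d$ be nonempty, compact, and convex. The losses $F_1,\dots,F_n$ are finite and convex on an open convex set containing $\mathcal X$. Given a probability vector $p>0$ and $\alpha\in(0,1)$, set $u=p/(1-\alpha)$ and
$$
\mathcal Q=\{q:0\le q\le u,\ \mathbf 1^\top q=1\},\qquad \mathcal Q^\circ=\{q\in\mathcal Q:0<q<u\}.
$$
Since $\mathrm{CVaR}_\alpha(F(x))=\max_{q\in\mathcal Q}\langle q,F(x)\rangle$, the minimal CVaR equals $-\varphi^\star$, where
$$
\varphi(q)=-\min_{x\in\mathcal X}\langle q,F(x)\rangle,\qquad \varphi^\star=\min_{\mathcal Q}\varphi .
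$$
Let $\mathcal Q^\star$ be the set of minimizers of $\varphi$. Fix $M>0$ such that $|F_i-F_j|\le M$ on $\mathcal X$ for all $i,j$. Then $|\varphi(q)-\varphi(r)|\le\frac M2\|q-r\|_1$ on $\mathcal Q$.

The Fermi–Dirac divergence and the logits of $r\in\mathcal Q^\circ$ are
$$
D(q,r)=\sum_{i=1}^n\Big[q_i\ln\frac{q_i}{r_i}+(u_i-q_i)\ln\frac{u_i-q_i}{u_i-r_i}\Big],\qquad s_i(r)=\ln\frac{r_i}{u_i-r_i}.
$$
For $B\subseteq[n]$, let $\mathcal Q_B(q)=\{y\in\mathcal Q:y_i=q_i\text{ for }i\notin B\}$.

> **Algorithm 1** (EASIeST with exact subproblem solutions [1]). Choose $q^0\in\mathcal Q^\circ$. For $k=0,1,\dots$:
>
> *Step 1.* Draw a block $B_k$ of $m$ indices without replacement from a distribution $\pi^k>0$.
>
> *Step 2.* Let $q^{k+1}$ minimize $\varphi+D(\cdot,q^k)/\gamma_k$ over $\mathcal Q_{B_k}(q^k)$.

An *instance* is a tuple $(\mathcal X,F,p,\alpha,q^0)$. We write $\mathcal F_k$ for the history before $B_k$ is drawn, and
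$$
e_k=\varphi(q^k)-\varphi^\star,\qquad s^k=s(q^k),\qquad \Gamma_k=\sum_{j<k}\gamma_j .
$$
The bound stated in [1, Theorem 3.2] is
$$
e_k\le D(q^\star,q^0)/\Gamma_k,\qquad q^\star\in\mathcal Q^\star. \tag{1.1}
$$

### 1.3. Contributions

Call a sampling rule *exploring* if
$$
\mathbb P(B_k=B\mid\mathcal F_k)\ge\beta>0\quad\text{for all }k\text{ and all }B\text{ with }|B|=m. \tag{E}
$$
Here $\beta$ may depend on $p$ and $\alpha$, but not on $\mathcal X$, $F$, or $q^0$. Uniform sampling is exploring. So is the mixture $\pi^k=(1-\eta)q^k+\eta p$ of [2], with $\beta=(\eta\min_ip_i)^m$.

Some results need only the coverage condition
$$
\mathbb P(S\subseteq B_k\mid\mathcal F_k)\ge\rho>0\quad\text{for all }k\text{ and all }S\text{ with }|S|\le d+2. \tag{C}
$$
If $m\ge d+2$, then (E) implies (C) with $\rho=\beta$. For uniform sampling one may take $\rho=\binom m{d+2}/\binom n{d+2}$.

The decisive growth condition on the steps is
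$$
\sum_{k=0}^\infty\exp(-C\,\Gamma_k/\gamma_k)=\infty\quad\text{for every }C>0. \tag{G}
$$

**Main contributions.**

- *An exact convergence criterion.* For exploring rules, nondecreasing steps, and $m\le n-2$, Algorithm 1 converges on every instance if and only if $m\ge d+2$ and (G) holds (Theorem 3.2). In particular, the block size $2(d+1)$ can be lowered to $d+2$ and no further.
- *Rates.* Suitable steps give the rate $(1-\rho)^k$ for all convex losses, and this rate is optimal (Theorem 3.3 and Proposition 5.1). On polyhedral problems, geometric steps give linear convergence of the iterates (Theorem 3.4).
- *Importance sampling.* The choice $\pi^k=q^k$ can fail with geometric steps, even for $d=1$ and $m=n-4$ (Proposition 5.4).
- *A variant for arbitrary steps.* Holding the proximal center fixed over several block steps recovers (1.1) in expectation, up to an arbitrarily small term in the numerator. It also gives an almost sure little-$o$ rate and convergence of the iterates (Theorem 4.1).

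### 1.4. Paper organization

Section 2 derives the estimates for one block step. Section 3 proves the convergence results, and Section 4 treats the anchored variant. Section 5 constructs the worst-case instances. Section 6 summarizes the results and their limits.

## 2. Derivation of the block estimates

We first record the properties of the divergence and of the block step. We then compare a random block step with a full step.

### 2.1. Bregman divergences

**Lemma 2.1 (Divergence bounds).** *For $y\in\mathcal Q$ and $r\in\mathcal Q^\circ$,*
$$
\tfrac12\|y-r\|_1^2\le D(y,r)\le(\|s(r)\|_\infty+2)\,\|y-r\|_1 .
$$

*Proof.* The lower bound is from [1]. The second terms in $D$ have a nonnegative sum by the log-sum inequality, and Pinsker's inequality applies to the first terms.

For the upper bound, suppose that $y_i\ge r_i$ and put $\theta=r_i/u_i$. The $i$th summand is convex in $y_i$, vanishes at $r_i$, and equals $u_i\ln(1/\theta)$ at $u_i$. It is therefore at most
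$$
(y_i-r_i)\frac{\ln(1/\theta)}{1-\theta}\le(y_i-r_i)\big(1+\ln(1/\theta)\big)\le(y_i-r_i)(2+|s_i(r)|).
$$
The case $y_i<r_i$ is symmetric. ∎

### 2.2. Block Bregman proximal point

The next lemma is the block formula of [1], with a center $r$ that may differ from the current point $q$.

**Lemma 2.2 (Block step).** *Let $q,r\in\mathcal Q^\circ$, $\gamma>0$, and $\Phi=\varphi+D(\cdot,r)/\gamma$. Then $\Phi$ has a unique minimizer $q^+$ on $\mathcal Q_B(q)$. It is the only point of $\mathcal Q_B(q)\cap\mathcal Q^\circ$ for which there exist $x$ and $t\in\mathbb R$ with*
$$
x\in\operatorname*{argmin}_{\mathcal X}\langle q^+,F(\cdot)\rangle,\qquad s_i(q^+)=s_i(r)+\gamma(F_i(x)-t)\quad(i\in B). \tag{2.1}
$$
*Moreover,*
$$
\gamma\Phi(y)\ge\gamma\Phi(q^+)+D(y,q^+)\qquad\text{for all }y\in\mathcal Q_B(q). \tag{2.2}
$$

*Proof.* The continuous convex–concave function $\langle y,F(x)\rangle-D(y,r)/\gamma$ has a saddle point $(x,q^+)$ on $\mathcal X\times\mathcal Q_B(q)$. The entropy has infinite slope at the bounds, and $q\in\mathcal Q^\circ$ is feasible, so $q^+\in\mathcal Q^\circ$. The Lagrange conditions give (2.1).

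Conversely, (2.1) and the three-point identity give, for $y\in\mathcal Q_B(q)$,
$$
D(y,r)-D(y,q^+)-D(q^+,r)=\gamma\langle F(x),y-q^+\rangle\ge\gamma\big(\varphi(q^+)-\varphi(y)\big).
$$
This is (2.2), which implies minimality and uniqueness. ∎

Algorithm 1 consequently has three properties.

**Property 1 (monotonicity).** We have $e_{k+1}\le e_k$.

**Property 2 (logit growth).** The mass of the block is preserved, so $t$ lies between the smallest and largest $F_i(x)$ in the block. Hence $\|s^{k+1}-s^k\|_\infty\le M\gamma_k$, and Lemma 2.1 yields
$$
D(y,q^k)\le R_k\|y-q^k\|_1\le2R_k,\qquad R_k:=\|s^0\|_\infty+2+M\Gamma_k. \tag{2.3}
$$

**Property 3 (repeated blocks).** Suppose that $B_k=\dots=B_{k+L-1}=B$, and let $y\in\mathcal Q_B(q^k)$. At each of these iterations, (2.2) gives
$$
\gamma_j\big(\varphi(q^{j+1})-\varphi(y)\big)\le D(y,q^j)-D(y,q^{j+1}).
$$
Summing and using Property 1, as in [4], we obtain
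$$
\varphi(q^{k+L})\le\varphi(y)+\frac{D(y,q^k)}{\Gamma_{k+L}-\Gamma_k}. \tag{2.4}
$$

### 2.3. Progress of a random block

Conformal decomposition needs finitely many linear equations, which nonlinear losses do not directly provide. We obtain them by mixing two linearizations of each loss.

**Proposition 2.3 (Block decomposition).** *Let $\Phi(y)=\varphi(y)+\sum_i\chi_i(y_i)$, where each $\chi_i$ is continuous and convex on $[0,u_i]$. For each $q\in\mathcal Q$ there are finitely many sets $S_j\subseteq[n]$ with $|S_j|\le d+2$, and numbers $g_j\ge0$, such that*
$$
\sum_jg_j\ge\Phi(q)-\min_{\mathcal Q}\Phi,\qquad \Phi(q)-\min_{\mathcal Q_B(q)}\Phi\ge\sum_{j:\,S_j\subseteq B}g_j\quad\text{for all }B.
$$
*Consequently, if a random block $B$ contains each set of size at most $d+2$ with probability at least $\rho$, then*
$$
\mathbb E\Big[\Phi(q)-\min_{\mathcal Q_B(q)}\Phi\Big]\ge\rho\Big(\Phi(q)-\min_{\mathcal Q}\Phi\Big). \tag{2.5}
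$$

*Proof.* Let $\hat q$ minimize $\Phi$ on $\mathcal Q$, and put $v=\hat q-q$.

*Step 1 (two linearizations).* Apply the subdifferential sum rule at a minimizer of $\langle q,F(\cdot)\rangle$. It provides affine functions $f_i\le F_i$ with $\sum_iq_if_i\ge-\varphi(q)$ on $\mathcal X$. Choose $\hat f_i$ in the same way for $\hat q$. Define
$$
\mu_i=\min\{q_i,\hat q_i\},\qquad h_i=v_i^+\hat f_i-v_i^-f_i,
$$
where $v_i^\pm=\max\{\pm v_i,0\}$.

Let $w=(w_0,\dots,w_n)\in[0,1]^{n+1}$. The two bracketed coefficients below are nonnegative and sum to $q_i+w_iv_i$. Therefore
$$
\begin{aligned}
(q_i+w_iv_i)F_i&\ge\big[(1-w_0)\mu_i+(1-w_i)v_i^-\big]f_i+\big[w_0\mu_i+w_iv_i^+\big]\hat f_i\\
&=(1-w_0)q_if_i+w_0\hat q_i\hat f_i+(w_i-w_0)h_i .
\end{aligned} \tag{2.6}
$$

*Step 2 (a linear lower bound on the gain).* Consider the cone
$$
\mathcal K=\Big\{w\in\mathbb R_+^{n+1}:\ \sum_{i=1}^nw_iv_i=0,\ \ \sum_{i=1}^n(w_i-w_0)\nabla h_i=0\Big\}.
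$$
If $w\in\mathcal K$ and $w\le\mathbf 1$, then $q(w):=(q_i+w_iv_i)_i$ belongs to $\mathcal Q$, and $\sum_i(w_i-w_0)h_i$ is constant. Sum (2.6), minimize over $\mathcal X$, and use convexity of the $\chi_i$. This gives $\Phi(q)-\Phi(q(w))\ge g(w)$, where
$$
g(w)=w_0\big(\varphi(q)-\varphi(\hat q)\big)+\sum_{i=1}^n(w_i-w_0)h_i(0)+\sum_{i=1}^nw_i\big(\chi_i(q_i)-\chi_i(\hat q_i)\big).
$$
The function $g$ is linear, $\mathbf 1\in\mathcal K$, and $g(\mathbf 1)=\Phi(q)-\Phi(\hat q)$.

*Step 3 (decomposition).* The cone $\mathcal K$ is cut from the orthant by $d+1$ equations, so its extreme rays have at most $d+2$ nonzero entries. Write $\mathbf 1=\sum_jw^j$ with each $w^j$ on an extreme ray. Set
$$
S_j=\{i\in[n]:w_i^j>0\},\qquad g_j=\max\{g(w^j),0\}.
$$
Then $\sum_jg_j\ge g(\mathbf 1)$. Given $B$, let $w$ be the sum of those $w^j$ for which $S_j\subseteq B$ and $g_j>0$. We have $w\in\mathcal K$, $w\le\mathbf 1$, and $q(w)\in\mathcal Q_B(q)$. Step 2 now gives the second inequality, and taking expectations gives (2.5). ∎

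## 3. Convergence analysis

This section concerns Algorithm 1 without modification. We prove the convergence criterion first, followed by rates and convergence of the iterates.

### 3.1. Convergence in function values

Put $\Delta_k=\min_{q^\star\in\mathcal Q^\star}D(q^\star,q^k)$.

**Lemma 3.1 (Progress over a window).** *Assume (C) and (E), and let the steps be deterministic. For all $k\ge0$ and $L\ge1$,*
$$
\mathbb E[e_k-e_{k+L}\mid\mathcal F_k]\ge\rho\beta^{L-1}\Big(e_k-\frac{\Delta_k}{\Gamma_{k+L}-\Gamma_k}\Big). \tag{3.1}
$$
*For $L=1$, only (C) is needed, and $\gamma_k$ may be $\mathcal F_k$-measurable.*

*Proof.* Let $\Phi=\varphi+D(\cdot,q^k)/(\Gamma_{k+L}-\Gamma_k)$. Given $\mathcal F_{k+1}$, the next $L-1$ blocks all equal $B_k$ with probability at least $\beta^{L-1}$. On this event, (2.4) gives
$$
e_k-e_{k+L}\ge\Phi(q^k)-\min_{\mathcal Q_{B_k}(q^k)}\Phi\ge0.
$$
Off this event, $e_k-e_{k+L}\ge0$. Average over $B_k$, apply (2.5), and bound $\min_{\mathcal Q}\Phi$ by $\min_{\mathcal Q^\star}\Phi$. ∎

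**Theorem 3.2 (Exact criterion for EASIeST).** *Fix $d$, $n$, a block size $2\le m\le n-2$, an exploring rule, and deterministic nondecreasing steps $\gamma_k>0$. The following are equivalent.*

1. *On every instance, $e_k\to0$ almost surely.*
2. *We have $m\ge d+2$, and (G) holds.*

*The implication $2\Rightarrow1$ holds for all $m\le n$. If statement 2 fails, then statement 1 fails on an instance with affine losses on a polytope.*

*Proof.* Necessity follows from Propositions 5.1 and 5.3 below.

For sufficiency, suppose that $\bar e:=\lim_k\mathbb Ee_k>0$. By (2.3), there is $C_0>0$ such that $\Delta_k\le C_0\Gamma_k$ for $k\ge1$. Set
$$
A=2C_0/\bar e,\qquad L_k=\lceil A\Gamma_k/\gamma_k\rceil .
$$
Since the steps are nondecreasing, $\Gamma_{k+L_k}-\Gamma_k\ge A\Gamma_k$. Lemma 3.1 with $\rho=\beta$ gives
$$
\mathbb Ee_k-\mathbb Ee_{k+L_k}\ge\beta^{L_k}\bar e/2 .
$$
Multiply by $2^{-L_k}$ and sum over $k\ge1$. The decrement $\mathbb Ee_j-\mathbb Ee_{j+1}$ occurs in the $k$th window only if $k\le j$ and $L_k\ge j-k+1$. Its total weight is thus at most $\sum_{k\le j}2^{-(j-k+1)}\le1$. Hence
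$$
\sum_{k\ge1}(\beta/2)^{L_k}\le2e_0/\bar e .
$$
This contradicts (G) with $C=A\ln(2/\beta)$. Therefore $\mathbb Ee_k\to0$, and monotonicity gives $e_k\to0$ almost surely. ∎

**Remark (Location of the threshold).** Condition (G) holds for the geometric steps $\gamma_k=\gamma_0c^k$, $c>1$, used in the experiments of [1]. It fails for constant and polynomial steps. If $\gamma_k=\exp(k/(\ln k)^a)$ for large $k$, with $a>0$, then $\Gamma_k/\gamma_k\sim(\ln k)^a$, so (G) holds exactly when $a<1$. Series of a similar form occur in Hill's work on summability of random sequences [9].

**Theorem 3.3 (Rates in function values).**

1. *Assume (C) with $\rho<1$, and let $\varepsilon>0$. The block sizes may vary. If $\gamma_k$ is $\mathcal F_k$-measurable and*
$$
\gamma_k\ge\frac{2(\|s^k\|_\infty+2)}{\varepsilon(1-\rho)^{2k+1}},
$$
*then $\mathbb Ee_k\le(1-\rho)^k(e_0+\varepsilon)$ for all $k$.*
2. *Assume (E), $d+2\le m<n$, and $\gamma_k=\gamma_0c^k$ with $c>1$. Then $\mathbb Ee_k=O(k^{-\nu})$ whenever $0<\nu<\ln c/\ln(1/\beta)$.*

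*Proof.* For part 1, Lemma 2.1 and (3.1) with $L=1$ give
$$
\mathbb Ee_{k+1}\le(1-\rho)\mathbb Ee_k+\rho\varepsilon(1-\rho)^{2k+1}.
$$
Divide by $(1-\rho)^{k+1}$ and sum.

For part 2, there is $C_1$ such that
$$
R_k\le C_1\gamma_k,\qquad\Gamma_{k+L}-\Gamma_k\ge c^{L-1}\gamma_k. \tag{3.2}
$$
Thus (3.1) gives $\mathbb Ee_{k+L}\le(1-\beta^L)\mathbb Ee_k+2C_1\beta^Lc^{1-L}$. Iterating yields
$$
\mathbb Ee_k\le2C_1c^{1-L}+e_0\exp\big(-\beta^L\lfloor k/L\rfloor\big).
$$
Take $L=\lceil\nu\ln k/\ln c\rceil$. The first term is $O(k^{-\nu})$. The second decays faster than any power, because $\nu\ln(1/\beta)/\ln c<1$. ∎

### 3.2. Convergence in iterates

If the dual solution is unique, convergence of the values implies convergence of the iterates by compactness. Uniqueness is unnecessary when $\varphi$ is *polyhedral*, meaning that $\varphi(q)=\max_a\langle c_a,q\rangle$ on $\mathcal Q$ for finitely many vectors $c_a$. This covers piecewise affine losses on a polytope, including the portfolio problem of [1].

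We use Hoffman's bound [10]. For every matrix $A$ there is $H$ such that, for all $z$ and all $b$ for which $Ay\le b$ is solvable, some solution $y$ satisfies $\|y-z\|_1\le H\|(Az-b)_+\|_\infty$.

**Theorem 3.4 (Convergence in iterates).** *Let $\varphi$ be polyhedral. There is $H$ such that, for arbitrary blocks and steps, $q^k$ converges to a point $q^\infty$ with*
$$
\|q^k-q^\infty\|_1\le He_k .
$$
*Under the sufficient conditions of Theorem 3.2, $q^\infty\in\mathcal Q^\star$ almost surely. If the steps are also geometric, then $\mathbb Ee_k$ and $\mathbb E\|q^k-q^\infty\|_1$ converge R-linearly to zero.*

*Proof.* Let $H$ be a Hoffman constant for the systems
$$
l\le y\le l',\qquad\mathbf 1^\top y=1,\qquad\langle c_a,y\rangle\le\lambda\quad\text{for all }a,
$$
which share one coefficient matrix.

*Step 1.* Let $[l,l']$ be the smallest box containing $q^k$ and $q^{k+1}$, and let $\lambda=\varphi(q^{k+1})$. The point $q^{k+1}$ solves the system, so some solution $y$ satisfies $\|y-q^k\|_1\le H(e_k-e_{k+1})$.

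This $y$ belongs to $\mathcal Q_{B_k}(q^k)$ and satisfies $\varphi(y)\le\varphi(q^{k+1})$. Each $y_i$ lies between $q_i^k$ and $q_i^{k+1}$, so also $D(y,q^k)\le D(q^{k+1},q^k)$. Uniqueness in Lemma 2.2 forces $y=q^{k+1}$. Summing the bounds on $\|q^{k+1}-q^k\|_1$ proves the first claim. The second follows from Theorem 3.2.

*Step 2.* With $[l,l']=[0,u]$ and $\lambda=\varphi^\star$, Hoffman's bound and (2.3) give $\Delta_k\le HR_ke_k$. Choose $L$ with $c^{L-1}\ge2C_1H$. By (3.1) and (3.2), $\mathbb Ee_{k+L}\le(1-\beta^L/2)\,\mathbb Ee_k$. ∎

## 4. An anchored implementation

Condition (G) requires rapidly growing steps, which weaken the smoothing. We remove this requirement by holding the proximal center fixed during an epoch of block steps. By Lemma 2.2, each step keeps its logistic form.

The result is an inexact Bregman proximal method in the tradition of [7]. Block solvers for entropic proximal subproblems also appear in [6]. We mix each new center with $p$, as in the fixed-share update of [8], so that an $\ell_1$ error controls the error in divergence.

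Fix deterministic steps $\gamma_\ell>0$ and $\varepsilon\in(0,1]$. Put
$$
\kappa=\frac1{\min\{\alpha,1-\alpha\}},\qquad\eta_\ell=\frac{\varepsilon}{2(\ell+1)(\ell+2)(\kappa+M\Gamma_{\ell+1})}.
$$

> **Algorithm 2** (Anchored EASIeST). Let $m\ge d+2$ and $r^0=q^0$. For $\ell=0,1,\dots$:
>
> *Step 1.* Choose any distribution $\pi^\ell>0$, for example $\pi^\ell=r^\ell$. Let $\rho_\ell$ be a constant in (C) for blocks drawn from $\pi^\ell$. The value $(\min_i\pi_i^\ell)^{d+2}$ is always valid.
>
> *Step 2.* Set $y=r^\ell$ and $\Phi_\ell=\varphi+D(\cdot,r^\ell)/\gamma_\ell$. Repeat the following $J_\ell=\lceil\rho_\ell^{-1}\ln(1+2M\gamma_\ell\eta_\ell^{-4})\rceil$ times: draw a block $B$ from $\pi^\ell$ and replace $y$ by the minimizer of $\Phi_\ell$ on $\mathcal Q_B(y)$.
>
> *Step 3.* Call the result $y^\ell$ and set $r^{\ell+1}=(1-\eta_\ell)y^\ell+\eta_\ell p$.

**Theorem 4.1 (Convergence for arbitrary steps).** *On every instance, Algorithm 2 satisfies*
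$$
\mathbb E\,\varphi(r^\ell)-\varphi^\star\le\frac{D(q^\star,q^0)+\varepsilon}{\Gamma_\ell}\qquad(\ell\ge1,\ q^\star\in\mathcal Q^\star).
$$
*If $\Gamma_\ell\to\infty$, then almost surely $r^\ell$ converges to a point of $\mathcal Q^\star$ and $\varphi(r^\ell)-\varphi^\star=o(1/\Gamma_\ell)$.*

*Proof.* Let $\bar q^\ell$ minimize $\Phi_\ell$ on $\mathcal Q$. Put $\xi_\ell=\|y^\ell-\bar q^\ell\|_1$ and $e(q)=\varphi(q)-\varphi^\star$.

*Step 1 (inner accuracy).* The initial gap $\Phi_\ell(r^\ell)-\Phi_\ell(\bar q^\ell)$ is at most $M$. By (2.5), each block step reduces its conditional expectation by a factor $1-\rho_\ell$ or better. Lemma 2.1 and (2.2) with $B=[n]$ give
$$
\mathbb E\xi_\ell^2\le2\gamma_\ell\,\mathbb E\big[\Phi_\ell(y^\ell)-\Phi_\ell(\bar q^\ell)\big]\le2M\gamma_\ell\,\mathbb E\exp(-\rho_\ell J_\ell)\le\eta_\ell^4 .
$$
Thus $\mathbb E\xi_\ell\le\eta_\ell^2$, and the variables
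$$
\zeta_\ell=(\kappa+M\Gamma_{\ell+1})(\eta_\ell+\xi_\ell/\eta_\ell)
$$
satisfy $\sum_\ell\mathbb E\zeta_\ell\le\varepsilon$.

*Step 2 (effect of mixing).* For every $z\in\mathcal Q$,
$$
D(z,p)\le\ln\frac1{1-\alpha}+\frac\alpha{1-\alpha}\ln\frac1\alpha\le\frac1{1-\alpha}\le\kappa .
$$
Let $\tilde r=(1-\eta_\ell)\bar q^\ell+\eta_\ell p$. Convexity of $D(z,\cdot)$ gives $D(z,\tilde r)\le D(z,\bar q^\ell)+\kappa\eta_\ell$.

Every $r$ on the segment from $\tilde r$ to $r^{\ell+1}$ satisfies $\min\{r_i,u_i-r_i\}\ge\eta_\ell u_i/\kappa$. Hence $|\partial D(z,r)/\partial r_i|\le\kappa/\eta_\ell$ on that segment. Together with the Lipschitz bound for $\varphi$, this gives
$$
\begin{aligned}
D(z,r^{\ell+1})&\le D(z,\bar q^\ell)+\kappa(\eta_\ell+\xi_\ell/\eta_\ell),\\
e(r^{\ell+1})&\le e(\bar q^\ell)+M(\eta_\ell+\xi_\ell/\eta_\ell).
\end{aligned}
$$

*Step 3 (telescoping).* Let $z\in\mathcal Q^\star$. By (2.2),
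$$
e(\bar q^\ell)\le e(r^\ell),\qquad\gamma_\ell e(\bar q^\ell)+D(z,\bar q^\ell)\le D(z,r^\ell).
$$
For fixed $j\le\ell$, Step 2 therefore shows that $(\Gamma_\ell-\Gamma_j)e(r^\ell)+D(z,r^\ell)$ increases by at most $\zeta_\ell$ from $\ell$ to $\ell+1$. Thus, on every sample path and for all $z\in\mathcal Q^\star$,
$$
(\Gamma_\ell-\Gamma_j)e(r^\ell)+D(z,r^\ell)\le D(z,r^j)+\sum_{i\ge j}\zeta_i. \tag{4.1}
$$
Taking $j=0$ and expectations proves the first claim.

*Step 4 (almost sure convergence).* Almost surely $\sum_i\zeta_i<\infty$. If $\Gamma_\ell\to\infty$, then (4.1) gives $e(r^\ell)\to0$. Let $z$ be a cluster point of $(r^\ell)$, so that $z\in\mathcal Q^\star$.

Along a subsequence $r^j\to z$, the explicit formula for $D$ gives $D(z,r^j)\to0$. The right side of (4.1) can therefore be made arbitrarily small. It follows that $D(z,r^\ell)\to0$ and $\Gamma_\ell e(r^\ell)\to0$. Lemma 2.1 gives $r^\ell\to z$. ∎

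**Remark (Cost).** With constant steps and $\rho_\ell\ge\rho$, we have $J_\ell=O(\rho^{-1}\ln(\ell+2))$. The expected gap after $k$ block steps is then $O(\ln k/(\rho k))$. With the same steps, Algorithm 1 need not reach the optimal value.

## 5. Worst-case instances

All instances in this section have affine losses on a polytope. A scenario is called *null* if its loss is identically zero.

### 5.1. Block size and the optimal rate

**Proposition 5.1 (Small blocks).**

1. *If $m\le d+1$, there is an instance with uniform $p$ on which $q^k=p\notin\mathcal Q^\star$ for all $k$, whatever the steps and the sampling rule.*
2. *For every $m<n$, the bound (1.1) can fail with positive probability.*
3. *Let the blocks be independent with a fixed common law, and put $\rho=\min_{|S|=d+2}\mathbb P(S\subseteq B_0)$. For each $\varepsilon\in(0,1)$ there is an instance with $e_0>0$ on which, for all steps and all $k$,*
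$$
\mathbb Ee_k\ge(1-\varepsilon)(1-\rho)^ke_0 .
$$

*Proof.* Let $\mathcal X=\{x\in\mathbb R_+^d:\mathbf 1^\top x\le1\}$. Set $F_i(x)=x_i$ for $i\le d$ and $F_{d+1}(x)=1-\mathbf 1^\top x$, and let the other scenarios be null. Then
$$
\varphi(q)=-\min_{i\le d+1}q_i .
$$
Take $p_1=\dots=p_{d+1}$ and $q^0=p$. Moving a little mass from a null scenario equally to the first $d+1$ scenarios decreases $\varphi$, so $e_0>0$.

Suppose that the first $d+1$ weights are equal. A block that omits one of them, or contains no null scenario, cannot decrease $\varphi$. It therefore leaves the iterate unchanged. Any other block keeps these weights equal, by symmetry and uniqueness. This proves part 1.

If $m<n$, then $B_0$ omits scenario 1 with positive probability. In that case $e_1=e_0$, which contradicts (1.1) for large $\gamma_0$. This proves part 2.

For part 3, label the scenarios so that $S=[d+2]$ attains $\rho$. Take
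$$
\alpha=\tfrac12,\qquad p_1=\dots=p_{d+1}=\tfrac1{2(d+1)},\qquad p_{d+2}\ge\tfrac{1-\varepsilon}2 .
$$
Then $\varphi^\star=-1/(d+1)$ and $e_0=1/(2(d+1))$. Until some block contains $S$, the weight $q_{d+2}$ does not change, and so $e_k\ge p_{d+2}/(d+1)\ge(1-\varepsilon)e_0$. None of the first $k$ blocks contains $S$ with probability $(1-\rho)^k$. ∎

Part 3 shows that the rate in Theorem 3.3(1) is optimal.

### 5.2. Step-size growth

When (G) fails, events of probability at least $\beta$ collect a fixed fraction of the total step length. The proof of the next lemma is in Appendix A.

**Lemma 5.2 (Weighted frequencies).** *Let the steps be deterministic and nondecreasing, suppose that (G) fails, and let $\beta>0$. There is $\delta\in(0,1]$ with the following property. For every $\varepsilon>0$ there is $K_0$ such that any events $E_k\in\mathcal F_{k+1}$ with $\mathbb P(E_k\mid\mathcal F_k)\ge\beta$ satisfy*
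$$
\mathbb P\Big(\sum_{j<k}\gamma_j\mathbf 1_{E_j}\ge\delta\Gamma_k-K_0\ \text{ for all }k\Big)\ge1-\varepsilon .
$$

**Proposition 5.3 (Slow growth traps the iterates).** *Let $3\le m\le n-2$, let the rule be exploring, and let the steps be deterministic and nondecreasing. If (G) fails, there is a problem with $d=1$ such that, for each $\varepsilon>0$, some $q^0\in\mathcal Q^\circ$ gives*
$$
\mathbb P\big(\lim_ke_k>0\big)\ge1-\varepsilon .
$$
*Adding unused variables gives the same conclusion for every $d$.*

*Proof.* Take $p$ uniform and $4/n<\alpha<1$. All $u_i$ then equal a number $\bar u>1/(n-4)$. Let $\beta$ be given by (E), let $\delta$ be given by Lemma 5.2, and fix $N\ge10/\delta$. On $\mathcal X=[-2N,2N]$, set
$$
F_1=x-1,\qquad F_2=-x-1,\qquad F_3=2(x-N),\qquad F_4=N(2-x),
$$
and let the other scenarios be null. We assign type $0$ to the null scenarios and type $i$ to scenario $i\le4$. Let $a_i$ be the slope of $F_i$.

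Scenarios of different types have different slopes, and their losses agree at a single point $x_{ij}$. These points, indexed by type, are
$$
x_{01}=1,\quad x_{02}=-1,\quad x_{12}=0,\quad x_{03}=N,\quad x_{13}=2N-1,\quad x_{23}=\tfrac{2N-1}3,
$$
together with four points $x_{i4}\in(0,4)$. All of them lie in $\mathcal X$.

Since $NF_1+F_4\equiv N$, we have $\varphi^\star<0$. Indeed, for small $\tau>0$, one may give weights $N\tau$ and $\tau$ to scenarios 1 and 4 and spread the remaining mass over the null scenarios. We will show that nevertheless $\varphi(q^k)\to0$ with high probability.

For a large parameter $K$, start from
$$
s_2^0=-K,\qquad s_3^0=-NK,\qquad s_4^0=-N^2K,\qquad q_1^0=q_2^0+Nq_4^0-2q_3^0,
$$
with the remaining mass divided equally among the null scenarios. Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $k$ and in the sample path. We have $\langle a,q^0\rangle=0$ and $s_1^0=-K+o(1)$, and the initial null logits are bounded.

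*Step 1 (the iterates satisfy $\langle a,q^k\rangle=0$).* Consider iteration $k$, with $x,t$ as in (2.1). Put $z_i=F_i(x)-t$ on $B_k$ and $z_i=0$ elsewhere, so that $s_i^{k+1}-s_i^k=\gamma_kz_i$. If the block contains only null scenarios, then $z=0$. Assume otherwise.

The mean value theorem gives $q_i^{k+1}-q_i^k=\gamma_k\omega_iz_i$, where
$$
\tfrac14\bar u\,e^{-|\tilde s_i|}\le\omega_i\le\bar u\,e^{-|\tilde s_i|},\qquad|\tilde s_i-s_i^k|\le M\gamma_k. \tag{5.1}
$$
Let $W=\sum_{i\in B_k}\omega_i$. Conservation of mass yields
$$
t=\frac1W\sum_{i\in B_k}\omega_iF_i(x). \tag{5.2}
$$
Substituting this value gives
$$
\langle a,q^{k+1}-q^k\rangle=\frac{\gamma_k}W\sum_{\{i,j\}}\omega_i\omega_j(a_i-a_j)^2(x-x_{ij}),
$$
where the sum runs over pairs in $B_k$ of different types.

Suppose that $\langle a,q^k\rangle=0$. If $\langle a,q^{k+1}\rangle>0$, then (2.1) forces $x=-2N$, and the right side is nonpositive, a contradiction. A negative value is excluded in the same way. By induction, $\langle a,q^k\rangle=0$ for all $k$, and
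$$
x\text{ is the average of the }x_{ij}\text{ with weights }\omega_i\omega_j(a_i-a_j)^2. \tag{5.3}
$$
This is a case of the classical averaging formula for least squares; see [3].

*Step 2 (one step with separated weights).* Put $T_k=K+\Gamma_k$ and $\sigma^k=(s_1^k+s_2^k)/2$. Suppose that
$$
\begin{gathered}
|s_i^k|\le\tfrac\delta4T_k\quad(i\ge5),\qquad-3T_k\le\sigma^k\le-\tfrac\delta2T_k,\\
-3NT_k\le s_3^k\le-5T_k,\qquad s_4^k\le-4NT_k .
\end{gathered} \tag{5.4}
$$
Then $\max\{q_1^k,q_2^k\}\ge\frac12\bar ue^{-3T_k}$ and $\min\{q_1^k,q_2^k\}=o(1)$. Step 1 gives $|q_1^k-q_2^k|\le(N+2)\bar ue^{-5T_k}$. Hence $s_1^k-s_2^k=o(1)$.

Failure of (G) implies $\gamma_k/\Gamma_k\to0$, so $\sup_k\gamma_k/T_k=o(1)$. By (5.1) and (5.4), for every null scenario $i$,
$$
\max\{\omega_1,\omega_2\}=o(\omega_i),\qquad\omega_3=o(\min\{\omega_1,\omega_2\}),\qquad\omega_4=o(\omega_3).
$$
We now evaluate (5.2) and (5.3) in three cases.

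- *The block contains at least two of the types $0,1,2$.* Pairs involving 3 or 4 are negligible, so $|x|\le1+o(1)$. If type 0 is present, then $t=o(1)$. Otherwise $x=o(1)$ and $t=-1+o(1)$.
- *The block contains scenario 3 and exactly one type $h\in\{0,1,2\}$.* Then $x=x_{h3}+o(1)$ and $t=F_h(x)+o(1)$, where $F_0=0$. Thus $z_i=o(1)$ for $i\ne4$. Since $x_{h3}>0$ and $F_4-F_h$ is decreasing, $z_4\le2N+1+o(1)$.
- *Any other block.* At most two types are present. By (5.3), all losses in the block agree at $x$, so $z=0$.

In every case, up to errors $o(1)$,
$$
z_i=0\ \ (i\ge5),\qquad-2\le z_1,z_2\le0,\qquad-2N-2\le z_3\le0,\qquad z_4\le3N. \tag{5.5}
$$
Let $E_k^{ij}$ be the event $B_k\cap[4]=\{i,j\}$. Because $m\ge3$, the block then contains a null scenario. The same cases give, up to $o(1)$,
$$
\begin{aligned}
z_1+z_2&=-2&&\text{on }E_k^{12},\\
z_3&\le-(2N-2)&&\text{on }E_k^{13},\\
z_4&=-N(N-2)&&\text{on }E_k^{34}.
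\end{aligned} \tag{5.6}
$$

*Step 3 (the separation persists).* Since $m\le n-2$, each event in (5.6) has conditional probability at least $\beta$. With probability at least $1-\varepsilon$, the frequency bound of Lemma 5.2 holds for all three sequences of events, with $K_0$ independent of $K$. We work on this event.

Suppose that (5.4) holds at all times before $k$. Summing (5.5) and (5.6) gives $s_i^k=o(1)T_k$ for $i\ge5$. Up to errors $o(1)T_k$, it also gives
$$
\begin{aligned}
-K-2\Gamma_k&\le\sigma^k\le-K-\delta\Gamma_k,\\
-NK-(2N+2)\Gamma_k&\le s_3^k\le-NK-(2N-2)\delta\Gamma_k,\\
&\phantom{{}\le{}}s_4^k\le-N^2K+3N\Gamma_k-N(N-2)\delta\Gamma_k .
\end{aligned}
$$
We have $N\ge10$, $(2N-2)\delta\ge18$, and $(N-2)\delta\ge8$. Hence, up to $o(1)$,
$$
\sigma^k/T_k\in[-2,-\delta],\qquad s_3^k/T_k\in[-2N-2,-10],\qquad s_4^k/T_k\le-5N .
$$
Each bound is strictly inside its counterpart in (5.4). For large $K$, induction therefore proves (5.4) for all $k$.

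Since $T_k\to\infty$, the first four weights tend to zero. Thus $\varphi(q^k)\to0>\varphi^\star$. ∎

### 5.3. Sampling from the dual iterate

The exploration hypothesis in Theorem 3.2 cannot be replaced by positivity of $\pi^k$.

**Proposition 5.4 (Failure of pure importance sampling).** *Let $\pi^k=q^k$ and $2\le m\le n-4$. Let the steps be deterministic, with $\gamma_{k+1}-\gamma_k\ge2b>0$ for all large $k$. Then the conclusion of Proposition 5.3 holds. In particular, it holds for geometric steps.*

*Proof.* Take $p$, $\alpha$, and $\bar u$ as in the preceding proof. On $\mathcal X=[-1,1]$, set
$$
F_1=1+2x,\qquad F_2=-3+2x,\qquad F_3=1-2x,\qquad F_4=-3-2x,
$$
and let the other scenarios be null. Since $F_1+F_3\equiv2$, we have $\varphi^\star<0$.

Let $i_j\in[4]$ be congruent to $j$ modulo 4. Direct substitution shows the following fact:

$(\ast)$ If scenario $i_{j+1}$ outweighs the other three scenarios of $[4]$ together, then the minimizer $x$ of $\langle q,F(\cdot)\rangle$ satisfies $F_{i_j}(x)=-1$.

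For a large integer $K$, start from $s_i^0=-iK$ for $i\le4$, with equal null weights. Blocks of null scenarios do not move the iterate. Hence the times $k_1<k_2<\cdots$ at which the block meets $[4]$ are almost surely finite. Call stage $j$ *good* if $B_{k_j}\cap[4]=\{i_j\}$.

*Step 1 (a cycle of good stages).* Suppose that $k_1\ge K^2$ and that stages $1,\dots,j-1$ are good. We claim that, at time $k_j$, the logits of $i_j,\dots,i_{j+3}$ are $-Y_j,\dots,-Y_{j+3}$, where
$$
Y_l=lK\quad(l\le4),\qquad Y_{l+4}=Y_l+\gamma_{k_l}-\tau_l,\qquad0\le\tau_l\le b.
$$
We also claim that no null weight has decreased and that
$$
G_l:=Y_{l+1}-Y_l\ge K+b\lfloor(l-1)/4\rfloor\qquad(l\le j+2). \tag{5.7}
$$
These claims hold for $j=1$.

Assume them for $j$, and let stage $j$ be good. Form a candidate update by the logit formula in (2.1), using the value $-1$ for $F_{i_j}(x)$ and choosing $t$ to preserve mass. Then $t\in(-1,0)$. The null logits in the block increase by $\tau_j=-\gamma_{k_j}t$, and the logit of $i_j$ becomes $-Y_{j+4}$.

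The null weights have gained at most $4\bar ue^{-K}$ in total, so each remains $1/(n-4)+o(1)$. Thus $\tau_j\le b$ for large $K$. The new gap satisfies
$$
G_4\ge\gamma_{k_1}-3K-b\ge K\quad(j=1),\qquad G_{j+3}\ge G_{j-1}+2b-b\quad(j\ge2).
$$
So (5.7) persists, and $i_{j+1}$ outweighs the other three scenarios at the candidate. By $(\ast)$ and Lemma 2.2, the candidate is the true update. This completes the induction.

*Step 2 (all stages are good with high probability).* Since $m\le n-4$, a null scenario of weight at least $1/n$ remains available at every draw. Along the trajectory of Step 1, therefore,
$$
q_i^k\le\mathbb P(i\in B_k\mid\mathcal F_k)\le mn\,q_i^k .
$$
It follows that $\mathbb P(k_1<K^2)\le4mn\bar uK^2e^{-K}$. Given the hypotheses of Step 1, stage $j$ fails to be good with probability at most
$$
mn\sum_{i\in[4]\setminus\{i_j\}}q_i/q_{i_j}\le6mn\,e^{-G_j}.
$$
By (5.7), the sum of all these bounds tends to zero as $K\to\infty$. On the remaining event $Y_j\to\infty$, so $\varphi(q^k)\to0>\varphi^\star$. ∎

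## 6. Conclusion

For exploring rules and nondecreasing steps, convergence of EASIeST on all convex instances is governed by two thresholds: the block size $d+2$ and the growth condition (G). For a fixed block law, the best worst-case rate attainable by any choice of steps is $(1-\rho)^k$. Anchoring the proximal center removes the growth condition and permits sampling from the current center.

These results concern dual convergence with exact block solutions and a compact decision set. The constant $\rho$ can be exponentially small in $d$, and Proposition 5.1 shows that this cannot be avoided for a fixed block law. We have not determined whether (G) is necessary when $m=n-1$. We also leave open convergence of the iterates of Algorithm 1 when $\varphi$ is nonpolyhedral and has several minimizers, a case that Algorithm 2 does cover.

## Appendix A. Proof of Lemma 5.2

Choose $C>0$ with $\sum_k\exp(-C\Gamma_k/\gamma_k)<\infty$. Then $w_k:=\gamma_k/\Gamma_k\to0$, while $\Gamma_k\to\infty$. Define $A$ by $\ln A=4(C+1)/\beta$, and let
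$$
I_\ell=\{k\ge1:A^\ell\le\Gamma_k<A^{\ell+1}\}.
$$

*Step 1.* For large $\ell$, the set $I_\ell$ is nonempty and its first element satisfies $\Gamma_k\le A^{\ell+1/2}$. Hence
$$
\sum_{k\in I_\ell}w_k\ge\sum_{k\in I_\ell}\ln\frac{\Gamma_{k+1}}{\Gamma_k}\ge\frac12\ln A .
$$
Put $\lambda_\ell=1/\max_{k\in I_\ell}w_k$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$
\mathbb E\big[\exp(-\lambda_\ell w_k\mathbf 1_{E_k})\mid\mathcal F_k\big]\le\exp(-\beta\lambda_\ell w_k/2)\qquad(k\in I_\ell).
$$
Successive conditioning and Markov's inequality give
$$
\mathbb P\Big(\sum_{k\in I_\ell}w_k\mathbf 1_{E_k}<1\Big)\le\exp\Big(\lambda_\ell-\frac\beta4\lambda_\ell\ln A\Big)=e^{-C\lambda_\ell}.
$$

*Step 2.* The numbers $e^{-C\lambda_\ell}$ are terms of the convergent series above, with distinct indices. Thus there is $\ell_0$, independent of the events, such that with probability at least $1-\varepsilon$,
$$
\sum_{k\in I_\ell}\gamma_k\mathbf 1_{E_k}\ge A^\ell\qquad\text{for all }\ell\ge\ell_0 .
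$$
On this event, every $k\in I_{\ell+1}$ with $\ell\ge\ell_0$ satisfies $\sum_{j<k}\gamma_j\mathbf 1_{E_j}\ge A^\ell\ge A^{-2}\Gamma_k$. All other $k$ satisfy $\Gamma_k<A^{\ell_0+1}$. The lemma follows with $\delta=A^{-2}$ and $K_0=A^{\ell_0}$. ∎
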